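# Optimal Metropolis–Hastings with proposal programs via random walk excursions

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposal program is a sampler whose output density can only be estimated, by executing the program repeatedly. Cusumano-Towner and Mansinghka proved that Metropolis–Hastings keeps its stationary distribution when each proposal density is replaced by an average over $K$ executions. They left open how much efficiency is lost. This paper replaces the averages by a random walk and accepts the proposal when the walk returns to zero. The resulting operator is exactly reversible, accepts at least as often as theirs, and needs no bound or moment condition on the estimates. For every program, if averaging guarantees a fraction $1-\varepsilon$ of the ideal acceptance probability with $M$ replicates, the new operator gives essentially the same guarantee with $O(1+\varepsilon M)$ expected executions. Matching lower bounds determine the best possible guarantee for each program, up to absolute constants. For relative variance $\sigma^2$ the optimal cost is $(1+o(1))\sigma^2/\varepsilon$, while any fixed number of executions must be of order $\sigma^2/\varepsilon^2$.

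## 1 Introduction

Proposal programs [1] allow randomized heuristics and other general samplers to serve as Monte Carlo proposals. Theorem 2 of [1] states that, for discrete programs, a Metropolis–Hastings (MH) operator based on $K$ forward and $K$ reverse executions leaves the target invariant. The authors ask how performance depends on $K$. They suggest that it is governed by the mutual information between the program's internal choices and its output. Later work extends validity to continuous and nested programs [3, 4]. The question addressed here is how closely a valid operator can approach ideal MH with a given number of executions.

There are three contributions. First, we show that the ideal MH acceptance probability is the return probability of a random walk whose steps are density estimates, and that every time-symmetric restriction of the return event preserves detailed balance. Restricting the *duration* of the walk gives exactly the operator of [1]. Second, we show that restricting its *height* gives a more efficient operator. Third, we prove that this operator is optimal among all rules that use the program through its density estimates, and we derive a sharp form of the mutual information prediction.

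## 2 Notation

Let $\pi(z)$ be the target density with respect to a $\sigma$-finite measure $\nu$. On input $z$, the program makes internal choices $u$ and outputs $z'$. When the output is held fixed at $z'$, it draws $u\sim q(\cdot;z,z')$ and reports a *score* $\xi(u;z,z')\in[0,\infty)$. An unconstrained execution has law

$$\xi(u;z,z')\,q(du;z,z')\,\nu(dz'). \tag{1}$$

The proposal density is therefore $p(z';z)=\int\xi\,dq$. In [1], $\nu$ is counting measure and $\xi$ is the product $p_O$ of the probabilities of the output choices. Equation (1) also allows continuous choices and zero scores.

Fix an *edge* $(z,z')$. Let $A$ be $\pi(z)$ times the score of a constrained execution from $z$ to $z'$. Let $B$ be $\pi(z')$ times the score of a constrained execution from $z'$ to $z$. Their laws are $F$ and $G$, and their means are

$$a=\pi(z)p(z';z),\qquad b=\pi(z')p(z;z').$$

These are finite on almost every edge. Let $A_0$ be $\pi(z)$ times the score of the execution that proposed $z'$. By (1), it has the size-biased law $F^*(dx)=xF(dx)/a$. A bar, as in $\bar A_K$, denotes an average of $K$ independent copies. Our algorithm is scale invariant, so $\pi$ need not be normalized to run it.

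**Rules.** A *rule* observes $A_0$, adaptively requests independent draws from $F$ and $G$, and almost surely stops to accept or reject. It may be randomized, and may depend on the edge and the target. Its *flux* $\Phi$ is $a$ times its acceptance probability.

A rule is *exact* if an edge and its reverse have the same flux $\Phi(F,G)$ for all laws $F,G$ on $[0,\infty)$ with finite means. An exact rule gives a $\pi$-reversible operator and satisfies $\Phi\le\min(a,b)$, which is the flux of ideal MH. When $a,b>0$, its *loss* is

$$1-\Phi/\min(a,b).$$

By the Peskun–Tierney ordering [5], increasing the flux on every edge cannot decrease the right spectral gap or increase an asymptotic variance. If the loss is at most $\varepsilon$ everywhere, comparison with a lazy version of ideal MH shows that the gap is at least $1-\varepsilon$ times the ideal gap. It also shows that an ideal asymptotic variance $v(f)$ grows to at most $(v(f)+\varepsilon\operatorname{Var}_\pi f)/(1-\varepsilon)$.

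If a rule uses $n$ expected executions on an edge and $n'$ on its reverse, its *cost* on that edge is $(an+bn')/(a+b)$. Averaging the cost against $a\,\nu(dz)\nu(dz')$ gives the mean number of executions per transition at stationarity.

**The averaging rule.** The operator of [1] accepts with probability $\min\{1,(B_1+\dots+B_K)/(A_0+\dots+A_{K-1})\}$. By size-biasing and exchangeability, its flux is

$$\Phi_K=\mathbb E\min(\bar A_K,\bar B_K). \tag{2}$$

**Normalized scores.** The variables $W=A/a$ and $W'=B/b$ have mean one. They depend on the program but not on the target. For $s\ge1$ define

$$D_s(W)=\mathbb E\frac{(W-1)^2}{W+s},\qquad d_s=\frac{D_s(W)+D_s(W')}{2}.$$

For every program, $d_s$ is convex in $s$ and decreases to zero. Also $d_s\le2$, and $d_{cs}\ge d_s/c$ for $c\ge1$.

## 3 Metropolis–Hastings with excursions

Let $U$ be uniform on $(0,1)$, and let $A_1,A_2,\ldots\sim F$ and $B_1,B_2,\ldots\sim G$ be independent. Define

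$$Y_1=UA_0,\qquad Y_{2k}=Y_{2k-1}-B_k,\qquad Y_{2k+1}=Y_{2k}+A_k.$$

Let $\tau=\inf\{j\ge1:Y_j\le0\}$. When $\tau<\infty$, call $(Y_1,\dots,Y_{\tau-1})$ the *excursion*.

**Theorem 1.** *Let $F$ and $G$ have finite means.*

*(a) Let $\mathcal C$ be a measurable set of finite sequences that is closed under reversal. Then $a\,\mathbb P(\tau<\infty\text{ and the excursion is in }\mathcal C)$ is symmetric in $F$ and $G$.*

*(b) $a\,\mathbb P(\tau\le2K)=\Phi_K$ for every $K\ge1$.*

*(c) $a\,\mathbb P(\tau<\infty)=\min(a,b)$.*

The proof is in Appendix A.1. Part (c) expresses ideal MH without evaluating any density, but gives no finite time at which to reject. Part (b) says that the averaging rule amounts to giving up at time $2K$. Algorithm 1 continues past that time as long as the walk has never exceeded a barrier. A pilot sample sets the scale of the barrier.

> **Algorithm 1** Excursion transition using a proposal program
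>
> **Require:** state $z$, integer $K\ge1$, real $\lambda>0$.
>
> 1. Execute the program on $z$ to obtain $z'$ and $A_0$. Set $Y\leftarrow UA_0$ and $H\leftarrow Y$.
> 2. Using $K$ separate constrained executions in each direction, set $L\leftarrow\lambda\min(\bar A_K,\bar B_K)$.
> 3. For $k=1,2,\ldots$:
>    - If $k>K$ and $H>L$, return $z$.
>    - Draw $B_k$ and set $Y\leftarrow Y-B_k$. If $Y\le0$, return $z'$.
>    - Draw $A_k$ and set $Y\leftarrow Y+A_k$ and $H\leftarrow\max(H,Y)$.

**Theorem 2.** *The following hold for every proposal program and target.*

*(a) Algorithm 1 is exact, so $\pi$ is stationary. Its flux is at least $\Phi_K$ on every edge.*

*(b) Its cost is at most $4K+1+\lambda$. Conditionally on any proposed edge, it uses at most $4K+1+2\lambda$ expected executions.*

*(c) With $\lambda=10K$, its cost is at most $15K$ and its loss is at most $130\,d_K$.*

*(d) With $K=\lceil\sqrt N\rceil$ and $\lambda=N-4K-1$, its cost is at most $N$. As $N\to\infty$, its loss is at most $(1+o(1))\sigma^2/N$, uniformly over edges with $\operatorname{Var}W,\operatorname{Var}W'\le\sigma^2$.*

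Appendices A.2 and A.3 contain the proof. By (2), the worst loss of the averaging rule over all targets occurs when $a=b$. With $M$ replicates it equals $\mathbb E(\bar W_M-\bar W'_M)^+$. The next theorem compares the two rules without any assumption on the scores.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $\mathbb E(\bar W_M-\bar W'_M)^+\le\varepsilon\le1/64$ on an edge, and let $0<\eta\le1$. If $K\ge C(1+\varepsilon M)/\eta$ and $\lambda=10K$, then Algorithm 1 has loss at most $(1+\eta)\varepsilon$ on that edge, for every target.*

The proof is in Appendix A.4. Except in Theorem 2(d), constants have not been optimized.

## 4 Lower bounds for exact rules

**Theorem 4.** *Consider any exact rule.*

*(a) If its cost is at most $N$ on an edge with $a=b$, its loss there is at least $d_N/4$. If also $F=G$, its loss is at least $d_N/(1+d_N)$.*

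*(b) If, for an integer $N$, it uses at most $N$ expected executions on an edge and on its reverse for all pairs of laws, then $\Phi(F,G)\le38\,\Phi_N(F,G)$ for all $F,G$.*

*(c) If it never uses more than $K$ forward and $K$ reverse executions, counting the one that made the proposal, then $\Phi(F,G)\le\Phi_K(F,G)$ for all $F,G$.*

The proofs are in Appendices A.5 and A.6. The theorem has three consequences.

First, consider any program and any edge between distinct states. By Theorems 2(c) and 4(a), the smallest loss that can be guaranteed for all targets at cost $N\ge15$ is $\Theta(d_N)$, with absolute constants. Algorithm 1 attains this without knowing the laws of the scores.

Second, $ND_N(W)\to\operatorname{Var}W$ by monotone convergence. Theorems 2(d) and 4(a) therefore show that the least cost guaranteeing loss $\varepsilon$, over normalized scores of variance at most $\sigma^2>0$, is

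$$(1+o(1))\,\sigma^2/\varepsilon\qquad(\varepsilon\to0).$$

When both variances equal $\sigma^2$, the central limit theorem gives $\mathbb E(\bar W_K-\bar W'_K)^+\sim c\sigma/\sqrt K$ with $c=0.564\ldots$. By Theorem 4(c), a rule with a fixed number of executions needs order $\sigma^2/\varepsilon^2$ of them.

Third, Theorem 4(b) covers budgets too small to bring the loss near zero. For every program and target, a rule with per-edge budget $N$ has a right spectral gap at most 38 times that of Algorithm 1 with $K=N$.

## 5 Application: Programs with low mutual information

Define

$$I=\iint a\,\mathbb E[W\log W]\,\nu(dz)\nu(dz').$$

When the internal choices precede the output choices, $\xi$ is the conditional density of $z'$ given $u$ and $z$. In that case $I$ is the mutual information between $u$ and $z'$ given $z\sim\pi$. Let

$$\Delta=\iint\bigl(\min(a,b)-\Phi\bigr)\,\nu(dz)\nu(dz')$$

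be the drop in stationary acceptance rate relative to ideal MH.

**Theorem 5.** *Algorithm 1 with $\lambda=10K$ satisfies $\Delta\le260\,I/\log(K+1)$. Conversely, for each $N\ge2$ and $I_0>0$ there are a target and a program with $I\le I_0$ on which every exact rule of mean cost at most $N$ has*

$$\Delta\ge\tfrac1{80}\min\{1,\ I_0/\log(N+1)\}.$$

The proof is in Appendix A.7. Low mutual information therefore suffices for a high acceptance rate, as predicted in [1], and no rule improves the order of this bound. The averaging rule satisfies no bound linear in $I$. For example, take $a=b$ and scores $1\pm\sigma$ with equal probability. Then $I\le\sigma^2$, but its loss is of order $\sigma/\sqrt K$.

## 6 Example: A heuristic guess with a random noise scale

Suppose a randomized heuristic returns a guess $v\in\mathbb R$ with a positive continuous density. The program independently draws a scale $\omega\in(0,1)$ with density $(\gamma-1)\omega^{\gamma-2}$, where $1<\gamma<2$. It then proposes uniformly from $[v-\omega,v+\omega]$. The score is $\xi=\mathbf 1\{|z'-v|\le\omega\}/(2\omega)$. For large $x$,

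$$\mathbb P(\xi>x)=\int_0^{1/(2x)}\mathbb P(|z'-v|\le\omega)\,(\gamma-1)\omega^{\gamma-2}\,d\omega\asymp x^{-\gamma}.$$

The scores are unbounded and have infinite variance, and $d_N\asymp N^{1-\gamma}$ on each fixed edge. Algorithm 1 guarantees loss $\varepsilon$ there at cost $O(\varepsilon^{-1/(\gamma-1)})$, which is optimal.

Now suppose a rule with at most $M$ executions gives the same guarantee. Theorems 4(c) and 3 then give loss $2\varepsilon$ at cost $O(1+\varepsilon M)$. Theorem 4(a) forces $M=\Omega(\varepsilon^{-\gamma/(\gamma-1)})$. For $\gamma=3/2$, the comparison is $\varepsilon^{-2}$ against $\varepsilon^{-3}$.

## 7 Related work

The averaging rule of [1] is an instance of Storvik's auxiliary variable construction [2]. Lew and coauthors [3, 4] prove validity for more general programs and estimators, so validity beyond discrete programs is not itself new. For other exact approximations of MH, Andrieu and coauthors [6, 7] show that efficiency increases with averaging. Sherlock, Thiery and Lee [8] bound the gain from averaging in pseudo-marginal MH.

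Sequential tests have been used for approximate MH [9]. Exact sequential decisions are available through Bernoulli factories. The two-coin algorithm [10], applied to intractable proposals by Kakkad and Vats [11], needs known upper bounds. It implements Barker's rule, which has loss $1/2$ when $a=b$. The generalized Barker rules of Agrawal et al. [12] approach MH and also work from coins. For linear Bernoulli factories, Huber [13] proves matching costs of order $1/\varepsilon$, where $\varepsilon$ is the distance of the output probability from one. Nacu and Peres [14] approximate $\min(2p,1)$ by a random walk hitting probability, which is a coin-tossing antecedent of Theorem 1(b). In the present paper, the size-biased start $UA_0$ is what permits exact detailed balance with unbounded real-valued steps of unknown scale.

Several tools in the proofs are classical. Theorem 1(b,c) rests on the fluctuation identities of Kac, Spitzer and Takács [15, 16]. Lemma 1 is a one-dimensional relative of the mean path length invariance of Blanco and Fournier [17]. Lemma 2 combines Siegmund duality [18] with Kingman's second moment argument [19]. Related loss rates of reflected processes are studied in [20]. Theorem 4(a) is a sequential Cramér–Rao argument in the manner of Wolfowitz [21].

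## 8 Discussion

This paper strengthened the MH theorem of [1] from stationarity to optimal efficiency. It does not address the importance sampling theorem of [1].

The improvement concerns the approach to the ideal acceptance probability. Theorem 4(b) shows that averaging already achieves the optimal flux within a constant factor. Algorithm 1 is therefore most useful when evaluating the target costs much more than executing the proposal, so that unnecessary rejections are expensive.

The lower bounds apply to rules that see only the scores on the proposed edge. They do not cover methods that inspect the program, use several candidates, or carry auxiliary variables between transitions. Improving the estimates through nested inference is complementary, since our results apply to any $q$ and $\xi$ satisfying (1).

## References

1. M. F. Cusumano-Towner and V. K. Mansinghka. Using probabilistic programs as proposals. arXiv:1801.03612, 2018.
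2. G. Storvik. On the flexibility of Metropolis–Hastings acceptance probabilities in auxiliary variable proposal generation. *Scand. J. Stat.*, 2011.
3. A. K. Lew, M. Cusumano-Towner and V. K. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*, 2022.
4. A. K. Lew, M. Ghavamizadeh, M. C. Rinard and V. K. Mansinghka. Probabilistic programming with stochastic probabilities. *PLDI*, 2023.
5. L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 1998.
6. C. Andrieu and M. Vihola. Establishing some order amongst exact approximations of MCMCs. *Ann. Appl. Probab.*, 2016.
7. C. Andrieu, A. Doucet, S. Yıldırım and N. Chopin. On the utility of Metropolis–Hastings with asymmetric acceptance ratio. arXiv:1803.09527, 2018.
8. C. Sherlock, A. Thiery and A. Lee. Pseudo-marginal Metropolis–Hastings using averages of unbiased estimators. arXiv:1610.09788, 2016.
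9. A. Korattikara, Y. Chen and M. Welling. Austerity in MCMC land: cutting the Metropolis–Hastings budget. *ICML*, 2014.
10. F. B. Gonçalves, K. Łatuszyński and G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.*, 2017.
11. D. Kakkad and D. Vats. Exact MCMC for intractable proposals. arXiv:2410.10282, 2024.
12. S. Agrawal, D. Vats, K. Łatuszyński and G. O. Roberts. Optimal scaling of MCMC beyond Metropolis. *Adv. Appl. Probab.*, 2023.
13. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
14. Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
15. F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 1956.
16. L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
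17. S. Blanco and R. Fournier. An invariance property of diffusive random walks. *Europhys. Lett.*, 2003.
18. D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.*, 1976.
19. J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
20. L. N. Andersen, S. Asmussen, P. W. Glynn and M. Pihlsgård. Lévy processes with two-sided reflection. In *Lévy Matters V*. Springer, 2015.
21. J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 1947.

## Appendix A Proofs

### A.1 Reversibility of excursions

Let $\mu$ be the $\sigma$-finite measure under which $Y_0$ has Lebesgue measure on $\mathbb R$ and the walk takes independent steps $+A_0,-B_1,+A_1,\ldots$. Under $\mu$, the first step $A_0$ has the ordinary law $F$.

Under $a\mathbb P$, the pair $(Y_1,A_0)$ has measure $\mathbf 1\{0<y<x\}\,dy\,F(dx)$. Hence, for every event $E$ determined by $Y_1,Y_2,\ldots$,

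$$a\,\mathbb P(E)=\mu\bigl(E\cap\{Y_0<0<Y_1\}\bigr). \tag{3}$$

Both sides are zero when $a=0$. By translation invariance, for each $j$ the joint $\mu$-measure of $Y_j$ and the steps is Lebesgue measure times the law of the steps. In particular, hitting a given point is a null event.

**Part (a).** The time $\tau$ is even. By (3), the contribution of $\tau=2n$ is

$$\mu\bigl(Y_0<0,\ Y_1,\dots,Y_{2n-1}>0,\ Y_{2n}<0,\ (Y_1,\dots,Y_{2n-1})\in\mathcal C\bigr).$$

The reversed path $(Y_{2n},\dots,Y_0)$ starts from Lebesgue measure and has independent steps $+B_n,-A_{n-1},\dots,+B_1,-A_0$. Its measure is therefore $\mu$ with $F$ and $G$ exchanged. The displayed event is invariant under reversal. Summing over $n$ proves (a).

**Part (b).** Put $S_k=\sum_{i=1}^k(A_{i-1}-B_i)$, with every $A_i\sim F$. Since $Y_2>0$ implies $Y_1>0$, integrating over $Y_0$ in (3) gives

$$a\,\mathbb P(\tau>2K)=\mathbb E\Bigl(\min_{1\le k\le K}S_k\Bigr)^+.$$

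Extend the first $K$ increments periodically, and put $S_0=0$. We claim that

$$\sum_{i=0}^{K-1}\Bigl(\min_{1\le k\le K}(S_{i+k}-S_i)\Bigr)^+=S_K^+.$$

If $S_K\le0$, every term vanishes. Otherwise put $\underline S_i=\inf_{k\ge i}S_k$. The $i$th term is $(\underline S_{i+1}-S_i)^+=\underline S_{i+1}-\underline S_i$, so the sum is $\underline S_K-\underline S_0=S_K$.

The $K$ terms have the same law. Thus $a\,\mathbb P(\tau>2K)=\mathbb E(\bar A_K-\bar B_K)^+=a-\Phi_K$.

**Part (c).** Let $K\to\infty$ in (b) and apply the law of large numbers in $L^1$. ∎

### A.2 Exactness and cost of Algorithm 1

For a fixed $L\ge0$, let $T=\sum_{j\ge1}\mathbf 1\{Y_1,\dots,Y_j\in(0,L]\}$. The walk leaves $(0,L]$ after $1+T$ executions. Let $T'$ be the same quantity on the reverse edge.

**Lemma 1.** $a\,\mathbb ET+b\,\mathbb ET'\le2L$.

*Proof.* Consider two walks started at $y\in(0,L)$. Under $\mathbb P_y^-$ the steps are $-A,+B,-A,\ldots$, and under $\mathbb P_y^+$ they are $+B,-A,+B,\ldots$. All steps are independent.

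Apply (3) to the $j$th term of $T$, and read the path backward from $y=Y_j$. The backward path has law $\mathbb P_y^-$ for odd $j$ and $\mathbb P_y^+$ for even $j$. The event in (3) says that it first leaves $(0,L)$ at step $j$, through the bottom. Summing over $j$ gives

$$a\,\mathbb ET\le\int_0^L\bigl[\mathbb P_y^-(\text{exit at bottom})+\mathbb P_y^+(\text{exit at bottom})\bigr]dy.$$

Now exchange $F$ and $G$ and reflect by $y\mapsto L-y$. This bounds $b\,\mathbb ET'$ by the same integral with "top" in place of "bottom". The two integrands sum to at most 2. ∎

In Algorithm 1 the barrier is independent of the walk, has the same law on an edge and its reverse, and satisfies $\mathbb EL\le\lambda\min(a,b)$. The pilot uses $2K$ executions. The walk uses at most $\max(2K+1,1+T)$. Lemma 1 gives

$$\frac{a\,\mathbb ET+b\,\mathbb ET'}{a+b}\le\lambda,\qquad \mathbb ET\le2\lambda.$$

This proves Theorem 2(b) and almost sure termination.

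The algorithm accepts exactly when $\tau\le2K$, or when $\tau<\infty$ and the excursion has maximum at most $L$. Given $L$, this condition is invariant under reversal. Theorem 2(a) follows from Theorem 1(a,b). ∎

### A.3 Loss of Algorithm 1

Consider the walk with $A=W$ and $B=W'$, so that $a=b=1$. Let $\rho(L)$ be its probability of leaving $(0,L]$ through the top. This is nonincreasing in $L$.

**Lemma 2.** *For $L>1$,*

$$\rho(L)\le\mathbb E\,h_L(W)+\mathbb E\,h_L(W'),\qquad h_L(w)=\frac{(w-1)^2-((w-L)^+)^2}{2(L-1)}.$$

*Proof.* Let $f(y)$ be the probability of leaving through the top when starting at $y$ with an upward step next. Let $g(y)$ be the same probability with a downward step next. Both functions are nondecreasing, vanish for $y\le0$, and equal one for $y>L$. They satisfy

$$f(y)=\mathbb E\,g(y+A)\quad(y>0),\qquad g(y)=\mathbb E\,f(y-B)\quad(y\le L).$$

Their right limits are the distribution functions of variables $Q,R\in[0,L]$, which we take independent of $A,B$. The two equations say that

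$$Q\overset d=(R-A)^+,\qquad R\overset d=\min(L,Q+B).$$

Put $V=(A-R)^+$ and $V'=(Q+B-L)^+$. The law of $Y_1$ gives $\rho=\mathbb E\int_0^Ag(y)\,dy=\mathbb EV$. Taking means in the two distributional identities gives $\mathbb ER-\mathbb EQ=1-\rho$ and $\mathbb EV'=\rho$. Next,

$$((R-A)^+)^2=R^2-2RA+(A^2-V^2),$$

$$\min(L,Q+B)^2=Q^2+2QB+(B^2-V'^2)-2LV'.$$

The differences $A^2-V^2$ and $B^2-V'^2$ are integrable, because all the other terms are. Take expectations and add. The second moments of $Q$ and $R$ cancel, leaving

$$2L\rho+2(1-\rho)=\mathbb E(A^2-V^2)+\mathbb E(B^2-V'^2).$$

Since $\mathbb EA=\mathbb EB=1$, this is

$$2(L-1)\rho=\mathbb E\bigl[(A-1)^2-V^2\bigr]+\mathbb E\bigl[(B-1)^2-V'^2\bigr].$$

Finally, $V\ge(A-L)^+$ and $V'\ge(B-L)^+$. ∎

**Lemma 3.** *If $s\ge1$ and $D_s(W)\le1/4$, then $\mathbb P(\bar W_K<1/2)\le64\,sD_s(W)/K$.*

*Proof.* Let

$$\varphi(w)=\frac{(s+1)(w-1)}{w+s}=w-1-\frac{(w-1)^2}{w+s}.$$

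Then $\varphi(w)\le w-1$ and $\mathbb E\varphi(W)=-D_s(W)$. Also $\mathbb E\varphi(W)^2\le(s+1)^2D_s(W)/s\le4sD_s(W)$. If $\bar W_K<1/2$, the average of the $\varphi(W_i)$ is more than $1/4$ below its mean. Apply Chebyshev's inequality. ∎

**Reduction to equal means.** Consider the rule that accepts excursions of height at most a fixed $L$. It is exact by Theorem 1(a) and Lemma 1. Its flux is nondecreasing in $L$. It is also nondecreasing when $B$ increases pointwise, because an accepted path stays accepted when its downward steps are enlarged. By exactness, the same holds for $A$.

Put $m=\min(a,b)$. Then $A\ge mW$ and $B\ge mW'$. The barrier of Algorithm 1 is at least $m\lambda Z$, where $Z=\min(\bar W_K,\bar W'_K)$ comes from the pilot. By scaling, the flux of Algorithm 1 is at least $m\,\mathbb E[1-\rho(\lambda Z)]$. Hence, for every $t>0$,

$$\text{loss}\le\rho(\lambda t)+\mathbb P(\bar W_K<t)+\mathbb P(\bar W'_K<t). \tag{4}$$

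**Proof of Theorem 2(c).** Take $L=2K+3$ and write $x=w-1$. If $w\le L$, then $h_L(w)=x^2/(4K+4)\le x^2/(w+K)$. If $w>L$, then

$$h_L(w)=x-(K+1)\le\frac{x^2}{x+K+1}=\frac{x^2}{w+K}.$$

Lemma 2 therefore gives $\rho(5K)\le\rho(2K+3)\le2d_K$.

Lemma 3 with $s=K$ gives $\mathbb P(\bar W_K<1/2)\le64D_K(W)$. This bound is trivially true when $D_K(W)>1/4$, and the same holds for $W'$. Equation (4) with $t=1/2$ bounds the loss by $2d_K+128d_K$. ∎

**Proof of Theorem 2(d).** Lemma 2 gives $\rho(L)\le\sigma^2/(L-1)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound give

$$\mathbb P(\bar W_K<1-\delta)\le\exp\Bigl(-\frac{K\delta^2}{2(1+\sigma^2)}\Bigr).$$

Use (4) with $t=1-K^{-1/4}$. Both pilot terms are $o(1/N)$, and they vanish if $\sigma=0$. Finally, $\lambda t-1\sim N$. ∎

### A.4 Comparison with the averaging rule

We prove Theorem 3. The argument uses Theorem 4(a), which is proved independently in A.5.

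Work with the walk defining $\rho$, and put $\beta=1+\varepsilon M$. Theorem 1(b) gives $\mathbb P(\tau>2M)\le\varepsilon$.

Suppose the walk leaves $(0,L]$ through the top, at height $y>L$. Its later positions at even times are $y-B+S_k$ for $k\ge0$. Here $B$ and the centered walk $S_k$, with increments distributed as $W-W'$, are independent of each other and of the past. We have $\mathbb ES_M^-=\mathbb ES_M^+\le\varepsilon M$. Doob's inequality gives

$$\mathbb P\Bigl(\max_{0\le k\le M}(B-S_k)>L\Bigr)\le\frac{\mathbb E(B-S_M)^+}{L}\le\frac\beta L.$$

Outside this event, the walk stays positive for $2M$ more steps. Therefore

$$\rho(L)\,(1-\beta/L)\le\varepsilon. \tag{5}$$

The exact rule with fixed barrier $2\beta$ thus has loss at most $2\varepsilon$ on this edge. By Lemma 1, its cost is at most $s=1+2\beta\le3\beta$. Theorem 4(a) gives $d_s\le8\varepsilon$, so $D_s(W),D_s(W')\le16\varepsilon\le1/4$.

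Now let $K\ge\beta$. Combining (4) at $t=1/2$ with (5) and Lemma 3 gives

$$\text{loss}\le\frac{\varepsilon}{1-\beta/(5K)}+\frac{128\,s\,d_s}{K}\le\varepsilon\Bigl(1+\frac{3073\,\beta}{K}\Bigr).$$

The theorem follows with $C=3073$. ∎

### A.5 Lower bound on the loss

We prove Theorem 4(a). Choose units so that $a=b=1$. By exactness, both directions have the same rejection probability $r$, which equals the loss. We may assume $r<1$ and $d_N>0$.

Using the bounded function $\psi(w)=(w-1)/(w+N)$, define

$$dF_\theta\propto e^{\theta\psi}dF,\qquad dG_\theta\propto e^{-\theta\psi}dG.$$

The size-biased laws are tilted by the same factors. Since $\operatorname{Cov}(W,\psi(W))=D_N(W)$, the perturbed means satisfy $a_\theta-b_\theta=2\theta d_N+o(\theta)$ as $\theta\downarrow0$.

Let $n_F,n_G$ be the expected numbers of draws that the forward rule requests under $(F,G)$. By Wald's identity, the relative entropy of its stopped transcript with respect to the perturbed transcript is

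$$\mathrm{KL}(F^*\|F^*_\theta)+n_F\mathrm{KL}(F\|F_\theta)+n_G\mathrm{KL}(G\|G_\theta)=\tfrac12\theta^2J+o(\theta^2),$$

where

$$J=\operatorname{Var}_{F^*}\psi+n_F\operatorname{Var}_F\psi+n_G\operatorname{Var}_G\psi.$$

Let $r_\theta$ be the perturbed rejection probability. If $r>0$, apply the data processing inequality to the final decision and expand the binary relative entropy. This gives

$$|r_\theta-r|\le\theta\sqrt{r(1-r)J}+o(\theta).$$

If $r=0$, then $r_\theta=0$, because the transcript laws are equivalent at each finite horizon. So the bound holds in that case too. The reverse rule satisfies the same bound with its own $r'_\theta$ and $J'$.

Exactness gives $a_\theta(1-r_\theta)=b_\theta(1-r'_\theta)$. Comparing first order terms,

$$2(1-r)d_N\le\sqrt{r(1-r)}\,(\sqrt J+\sqrt{J'})\le\sqrt{2r(1-r)(J+J')}.$$

Hence $r/(1-r)\ge2d_N^2/(J+J')$.

The expected numbers of draws in the two directions sum to at most $2N$. Therefore

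$$J+J'\le\mathbb E[(W+2N)\psi(W)^2]+\mathbb E[(W'+2N)\psi(W')^2]\le4d_N.$$

This yields $r\ge d_N/(2+d_N)\ge d_N/4$. If $F=G$, then $J+J'\le2\,\mathbb E[(W+N)\psi(W)^2]=2d_N$, and so $r\ge d_N/(1+d_N)$. ∎

### A.6 Upper bounds on the flux

**Proof of Theorem 4(b).** Couple draws from two laws $G$ and $\tilde G$ maximally. The two runs of the rule agree until a requested pair of draws differs. Hence

$$|\Phi(F,G)-\Phi(F,\tilde G)|\le aN\,\mathrm{TV}(G,\tilde G).$$

By exactness, also $|\Phi(F,G)-\Phi(\tilde F,G)|\le bN\,\mathrm{TV}(F,\tilde F)$.

Let $F_x,G_x$ be the laws of $A\mathbf 1\{A\le x\}$ and $B\mathbf 1\{B\le x\}$. Fix $t\ge0$ and $h>0$, and put $t_k=t+kh$. Change $F_{t_k}$ first and $G_{t_k}$ second. With $A,B$ independent, the increase from $\Phi(F_{t_k},G_{t_k})$ to $\Phi(F_{t_{k+1}},G_{t_{k+1}})$ is at most

$$N\,\mathbb E\bigl[B\mathbf 1\{B\le t_k<A\le t_{k+1}\}+A\mathbf 1\{A\le t_{k+1},\ t_k<B\le t_{k+1}\}\bigr].$$

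As $k$ varies, these events partition $\{\max(A,B)>t\}$. On each of them the integrand is at most $\min(A,B)+h$. The coupling bounds also show that $\Phi(F_x,G_x)\to\Phi(F,G)$ as $x\to\infty$. Sum over $k$ and let $h\to0$:

$$\Phi(F,G)\le\Phi(F_t,G_t)+N\,\mathbb E\bigl[\min(A,B)\mathbf 1\{\max(A,B)>t\}\bigr]. \tag{6}$$

Choose

$$t=\inf\{x>0:\ N\,\mathbb E\min(A,x)\le2x\ \text{ and }\ N\,\mathbb E\min(B,x)\le2x\}.$$

The functions $\mathbb E\min(A,x)/x$ and $\mathbb E\min(B,x)/x$ are continuous and decrease to zero. So $t$ is finite, and $N\mathbb P(A>x)\le2$ and $N\mathbb P(B>x)\le2$ for all positive $x\ge t$. By symmetry we may assume $N\,\mathbb E\min(B,t)=2t$, which is trivial if $t=0$. Put

$$\alpha=\mathbb E\min(A,t),\qquad \Gamma=N\,\mathbb E(\min(A,B)-t)^+.$$

We have $\Phi(F_t,G_t)\le\alpha$. The integrand in (6) is at most

$$\min(A,t)\mathbf 1\{B>t\}+\min(B,t)\mathbf 1\{A>t\}+(\min(A,B)-t)^+.$$

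Consequently,

$$\Phi(F,G)\le\alpha+2\alpha+2t\,\mathbb P(A>t)+\Gamma\le5\alpha+\Gamma. \tag{7}$$

Now let $\Sigma_A,\Sigma_B$ be independent sums of $N$ copies of $A$ and of $B$. Then

$$N\Phi_N=\int_0^\infty\mathbb P(\Sigma_A>x)\,\mathbb P(\Sigma_B>x)\,dx.$$

We use the inequality $1-(1-p)^N\ge\frac25Np$, valid when $Np\le2$. For $x>t$, bounding each sum below by its largest term shows that this range contributes at least $\frac4{25}N\Gamma$.

Suppose $t>0$. The sum $\sum_i\min(B_i,t)$ has mean $2t$ and variance at most $2t^2$. Cantelli's inequality gives $\mathbb P(\Sigma_B>t)\ge1/3$. Also

$$\min(\Sigma_A,t)\ge t\Bigl(1-\prod_{i=1}^N\bigl(1-\min(A_i/t,1)\bigr)\Bigr),$$

so $\mathbb E\min(\Sigma_A,t)\ge\frac25N\alpha$. The range $x\le t$ therefore contributes at least $\frac2{15}N\alpha$. This is also true when $t=0$, since then $\alpha=0$.

Thus $\Phi_N\ge\frac2{15}\alpha+\frac4{25}\Gamma$, and (7) gives $\Phi\le38\,\Phi_N$. ∎

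**Proof of Theorem 4(c).** Let $\chi(x;y)\in[0,1]$ be the acceptance probability when the available forward and reverse scores are $x,y\in[0,\infty)^K$, with $x_1$ playing the role of $A_0$. The flux is the expectation of $x_1\chi(x;y)$ under $F^{\otimes K}\otimes G^{\otimes K}$.

Average this function over permutations of $x$ and of $y$ to obtain $\Psi(x;y)\le\bar x$. The reverse rule similarly gives $\Psi'(x;y)\le\bar y$.

Take $F,G$ supported on fixed finite sets. Then $\mathbb E(\Psi-\Psi')$ is a polynomial in the two vectors of atom probabilities, homogeneous of degree $K$ in each. By exactness it vanishes on the product of simplices, and hence identically. Its coefficients are positive multiples of the values of $\Psi-\Psi'$. The finite sets were arbitrary, so $\Psi=\Psi'\le\min(\bar x,\bar y)$ everywhere. Taking expectations gives $\Phi\le\Phi_K$. ∎

### A.7 Mutual information bounds

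**Upper bound.** Let $\kappa(w)=w\log w-w+1$. We claim that

$$\frac{(w-1)^2}{w+K}\le\frac{2\kappa(w)}{\log(K+1)}\qquad(w\ge0).$$

For $w\le1$, use $\kappa(w)\ge(w-1)^2/2$ and $K\ge\log(K+1)$. For $w>1$ we have $\kappa(w)\ge\frac12(w-1)\log w$, so it suffices to show that

$$\frac{w-1}{(w+K)\log w}\le\frac1{\log(K+1)}.$$

This is immediate for $w\ge K+1$. For $1<w<K+1$ it follows because $(w-1)/\log w$ is increasing.

The claim gives $D_K(W)\le2\,\mathbb E[W\log W]/\log(K+1)$. By Theorem 2(c) and the symmetry between an edge and its reverse,

$$\Delta\le65\iint\bigl(aD_K(W)+bD_K(W')\bigr)\,d\nu\,d\nu=130\iint aD_K(W)\,d\nu\,d\nu\le\frac{260\,I}{\log(K+1)}.$$

**Lower bound.** Let $\pi$ be uniform on the circle $\mathbb R/\mathbb Z$, and put $\delta=\min\{1,I_0/(2\log(N+1))\}$. The program draws $u$ uniformly and then draws $z'$ with density

$$\xi=1-\delta+N\,\mathbf 1\{z'-u\in[0,\delta/N]\}.$$

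Every edge has $a=b=1$ and $F=G$. The score $W$ equals $1-\delta+N$ with probability $\delta/N$, and equals $1-\delta$ otherwise. Therefore

$$I\le\frac\delta N(N+1)\log(N+1)\le I_0,\qquad d_N\ge\frac\delta N\cdot\frac{(N-1)^2}{2N+1}\ge\frac\delta{10}.$$

By Theorem 4(a), an edge on which the rule has cost $s$ has loss at least $d_s/4$. The function $d_s$ is convex and decreasing, and the mean cost is at most $N$. Jensen's inequality gives

$$\Delta\ge\frac{d_N}{4}\ge\frac{\delta}{40}\ge\frac1{80}\min\Bigl\{1,\frac{I_0}{\log(N+1)}\Bigr\}.\qquad∎$$
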